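# iPausa: A Nearly Optimal Number of Proximal Steps for Strongly Convex Optimization with Blocks of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, up to logarithmic factors, how many proximal steps are needed to minimize $f+g$. Here $f$ is smooth and strongly convex with condition number $\kappa$, and $g$ is a sum of convex functions of disjoint blocks of $b$ variables, with $b\ge2$ fixed. Both terms are given by oracles, a proximal step also reports the function value of each block, and other computation is not counted. Accelerated forward–backward methods take about $\sqrt\kappa$ proximal steps. We give a deterministic algorithm that takes $\tilde O(\kappa^{1/2-1/b})$ proximal steps and still only $\tilde O(\sqrt\kappa)$ gradients. For $b=2$ the number of proximal steps is polylogarithmic. For $b\ge3$ and sufficiently many blocks, we prove that $\Omega(\kappa^{1/2-1/b})$ proximal steps are necessary, even for randomized algorithms with any polynomial number of gradients.

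## 1 Introduction

We consider composite problems

$$\min_{x\in(\mathbb R^b)^n} h(x),\qquad h=f+g,\qquad g(x)=\sum_{i=1}^n g_i(x_i). \tag{1}$$

The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Each $g_i$ is proper, lower semi-continuous and convex. In image processing, $i$ runs over the pixels and $b$ is the number of unknowns per pixel. In resource allocation, $g_i$ is the private cost of an agent, and a proximal step is one round of communication with all agents.

Ochs, Brox and Pock [18] proposed the inertial forward–backward method iPiasco for composite problems. They stressed that splitting can beat the black-box lower bound, because the smoothness of $g$ does not enter the rate. Both of their imaging examples have the form (1): inpainting has one unknown per pixel, and the dual Huber–ROF model has two. Their method does not use this fact, and neither do the optimal methods that followed it. These methods take one proximal step per gradient, about $\sqrt\kappa$ of each.

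The number of gradients cannot be reduced, as the case $g=0$ shows [14]. We ask how many of the proximal steps are needed. For fixed $b\ge2$, and up to logarithmic factors, the answer is

$$\kappa^{\frac12-\frac1b}.$$

- **Upper bound (Theorem 1).** Given $\mu$, $L$ and a bound $\Delta$ on the initial gap, a deterministic algorithm reaches the gap $\varepsilon\Delta$ with $O(\kappa^{1/2-1/b}\log^5(n\kappa/\varepsilon))$ proximal steps and $O(\sqrt\kappa\log^4(n\kappa/\varepsilon))$ gradients. A proximal step is assumed to report the values of the $g_i$ at its output.
- **Lower bound (Theorem 2).** For $b\ge3$, every randomized algorithm needs $\Omega(\kappa^{1/2-1/b})$ proximal steps to halve the gap on some instance. This holds for any budget $N_f$ of gradients, with $n=O(\kappa^4\log^2(N_f+2))$ blocks.

Hence there is a threshold between two and three variables per block. With two, the number of proximal steps depends on the conditioning only through logarithms. With three, it is about $\kappa^{1/6}$.

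The exponent balances two costs. With about $\delta^{-(b-2)/2}$ calls, all $g_i$ can be learned around the current point up to a dilation by two and a relative displacement $\delta$. The remaining uncertainty can be handled with about $\delta\sqrt\kappa$ further calls. We choose $\delta=\kappa^{-1/b}$.

These results concern oracle complexity. Between calls, our algorithm solves explicit convex problems on a fine grid, and we make no claim about its practical running time.

## 2 Related Work

The rate stated in [18] is that of the Heavy-ball method on quadratics. It does not hold for general $f$, even when $g=0$ [6], and we do not use it. Nesterov's composite method [16] needs $O(\sqrt\kappa\log(1/\varepsilon))$ calls of each oracle. The recent method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [19] is optimal when gradients and proximal steps are counted together.

Several methods count two oracles separately. Sliding methods [10, 11] evaluate each term at a frequency set by its own smoothness. ProxSkip [12] takes about $\kappa$ gradients and $\sqrt\kappa$ proximal steps. To our knowledge, no earlier bound for (1) with $b\ge2$ and arbitrary $g_i$ has an exponent below $1/2$ without a polynomial dependence on $n$. The lower bounds for proximal oracles in [20] use terms that depend on many variables, so they do not cover fixed $b$.

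For $b=1$, piecewise linear approximation on successively finer grids is classical [8]. For larger blocks, Dong, Jiang, Lee, Padmanabhan and Ye [4] maintain inner and outer approximations of each term. They need a nearly linear total number of queries to individual terms, which are made sequentially. We also use inner and outer approximations, but we count rounds in which all blocks are queried at once.

Our sampling step adapts Dudley's approximation of convex bodies [5]. The main loop is an implicit form of dual averaging [15], with inner solves as in sliding methods. Its price update is in the spirit of Clarkson's reweighting [3]. The lower bound combines pointer chasing [17] with the hiding of directions by concentration and by walls, known from parallel convex optimization [2, 13].

## 3 Preliminaries

Throughout, $b\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $b$. We write $x^*$ for the minimizer of (1), $h^*=h(x^*)$, and $s^*=-\nabla f(x^*)\in\partial g(x^*)$.

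**Definition 1 (Oracles).** *A* gradient call *at $y$ returns $f(y)$ and $\nabla f(y)$. A* proximal call *at $y$ with step size $\alpha>0$ returns*

$$p=\operatorname{prox}_{\alpha g}(y)=\arg\min_x\ \tfrac12\|x-y\|^2+\alpha g(x)$$

*and the values $g_1(p_1),\dots,g_n(p_n)$. If $g$ is finite, a* subgradient call *at $y$ returns $g_i(y_i)$ and an element of $\partial g_i(y_i)$ for every $i$.*

We use four standard facts.

- **(F1)** If $\phi\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla\phi\|^2\le2L\phi$.
- **(F2)** Let $\phi$ be convex with $L$-Lipschitz gradient, and let $\psi$ be closed, proper and $\Lambda$-strongly convex. Started at distance $d$ from the minimizer of $\phi+\psi$, FISTA has gap at most $2Ld^2/(k+1)^2$ after $k$ steps [1]. So it halves this distance with $\lceil4\sqrt{L/\Lambda}\rceil$ gradients of $\phi$.
- **(F3)** A half-space that misses the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [7].
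- **(F4)** If independent random variables take values in intervals of lengths $c_j$, their sum exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum c_j^2)$ [9].

We first work with subgradient calls. Call (1) *normalized with size $P$* if

- $\mu=1$, $h(0)-h^*\le1$ and $\|s^*\|\le1$;
- each $g_i$ is finite, and $P$-Lipschitz on $[-8,8]^b$;
- $P\ge\max\{2,n,\kappa\}$.

The proof of Theorem 1 reduces the general problem to this case. Put $\mathcal S(G)=\{x:h(x)\le h^*+G\}$. Points of $\mathcal S(G)$ lie within $\sqrt{2G}$ of $x^*$. The algorithm improves a primal and a dual estimate together.

**Definition 2.** *We call $(c,s)$ a $G$-pair if $c\in\mathcal S(G)$, $\|s-s^*\|^2\le\kappa G$, and*

$$\sum_i|\langle s_i-s_i^*,x_i-x_i^*\rangle|\le3G\qquad\text{for all }x\in\mathcal S(G). \tag{2}$$

For a normalized problem, $(0,0)$ is a $1$-pair. To *center* the problem at $(c,s)$, replace $g_i(u)$ by $g_i(c_i+u)-g_i(c_i)-\langle s_i,u\rangle$, and replace $f(x)$ by $f(c+x)+g(c)+\langle s,x\rangle$. This translates $h$ and turns $(x^*,s^*)$ into $(x^*-c,s^*-s)$.

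**Lemma 1.** *Center a normalized problem at a $G$-pair with $G\le1$. Then $g_i(0)=0$, each $g_i$ is $3P$-Lipschitz on $[-5,5]^b$, and for all $x\in\mathcal S(G)$,*

$$\|\nabla f(0)\|^2\le6\kappa G,\qquad \|x\|^2\le8G,\qquad \sum_i|g_i(x_i)|\le8G .$$

*Proof.* The Lipschitz bound follows from $\|c\|\le2\sqrt2$ and $\|s\|\le1+\sqrt\kappa$. The bound on $\|x\|$ follows from $0\in\mathcal S(G)$. The non-negative functions

$$D_i(x)=g_i(x_i)-g_i(x_i^*)-\langle s_i^*,x_i-x_i^*\rangle,\qquad D_f(x)=f(x)-f(x^*)+\langle s^*,x-x^*\rangle$$

satisfy $D_f+\sum_iD_i=h-h^*$. By (F1), $\|\nabla f(0)+s^*\|^2\le2\kappa G$. With $\|s^*\|^2\le\kappa G$, this gives the first bound. Finally,

$$g_i(x_i)=D_i(x)-D_i(0)+\langle s_i^*,x_i-x_i^*\rangle-\langle s_i^*,0-x_i^*\rangle .$$

Sum the absolute values and apply (2) at $x$ and at $0$. □

## 4 The proposed algorithm

Each stage of the algorithm turns a $G$-pair into a $G/2$-pair. The following objects refer to the centered problem.

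**Models.** The subgradient calls of the current stage give convex sets

$$I_i\subset\operatorname{epi}g_i\subset O_i\subset\mathbb R^{b+1}.$$

The inner model $I_i$ is the convex hull of all $(u,v)$ such that $u$ has been queried and $v\ge g_i(u)$. The outer model $O_i$ is the epigraph of the maximum of the observed affine minorants.

**Candidates.** Let $\xi=P^{-C}$, where $C$ is a large constant depending on $b$. Define

$$V=13\sqrt b\,P,\qquad \mathcal Z=\xi\mathbb Z^{b+1}\cap\big([-4,4]^b\times[-V,V]\big),\qquad \nu=\frac{\xi}{|\mathcal Z|},\qquad \ell=\log\frac1\nu .$$

Then $\ell=O(\log P)$. We write $O^*(\xi)$ for a term of absolute value at most $(P\ell)^{c}\xi$, where $c$ depends on $b$ but not on $C$. We fix $C$ so large that all such terms below are smaller than $1/(1000P)$.

A candidate $z=(u,v)\in\mathcal Z$ is *alive* in block $i$ while $z\in O_i$. A *mixture* $a=(a_1,\dots,a_n)$ consists of probability vectors on $\mathcal Z$, each supported on the alive candidates of its block. We write $(x_i(a),v_i(a))$ for the barycenter of $a_i$, and $v(a)=\sum_iv_i(a)$.

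**Master function.** Each block has a price $\pi_i>0$. Candidate $z$ has the weight $\beta_{iz}=\pi_i+\omega(z)$, with $\omega$ given in Algorithm 1. Let $\varphi(t)=t\log(t/\nu)-t+\nu\ge0$, and let $\lambda_j$ be the linearization of $f$ at a point $y^j$. On mixtures, define

$$\Psi_t(a)=\frac{\eta T}2\|x(a)\|^2+\sum_{j=1}^t\lambda_j(x(a))+t\,v(a)+\sum_{i,z}\beta_{iz}\varphi(a_{iz}). \tag{3}$$

Here the prices and the alive sets are those at the end of iteration $t$.

---

**Algorithm 1.** **i**nertial **P**roximal **a**lgorithm **u**sing **s**ampled **a**pproximations (iPausa)

- *Optimization problem*: problem (1), normalized with size $P$. Start from the pair $(0,0)$. Run one stage for each $G=1,\frac12,\frac14,\dots$ with $G>1/P$.

- *Parameters*:
$$\delta=\kappa^{-1/b},\quad \eta=\tfrac1{200},\quad T=\Big\lceil\tfrac{20}{\eta}\,\ell^2(1+\delta\sqrt\kappa)\Big\rceil,\quad \omega(u,v)=\tfrac{\eta T}{\ell}\big(\|u\|^2+|v|\big).$$

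- *Initialization of a stage*: Center at the current pair and start new models with a call at $0$. Run the sampling procedure of Lemma 3, which gives points $u'_{iz}$. Set $\pi_i=\xi$.

- *Iterations* ($t=1,\dots,T$):
  1. Put $\psi_t(x)=\min\{\Psi_{t-1}(a)+v(a):x(a)=x\}$. By restarted FISTA, find $\hat x$ within $\xi$ of the minimizer of
  $$\psi_t(x)+t\,f\big((x^1+\dots+x^{t-1}+x)/t\big).$$
  Set $y^t=(x^1+\dots+x^{t-1}+\hat x)/t$.
  2. Let $a^t$ minimize $\Psi_{t-1}(a)+\lambda_t(x(a))+v(a)$. Set $x^t=x(a^t)$.
  3. In every block, apply the pruning procedure of Lemma 4 to $a_i^t$. It returns $r_i^t$ and $k_i^t$. Increase $\pi_i$ by $k_i^t/(2\ell)$.

- *New pair*: Let $\bar x,\bar r,\bar\lambda$ be the averages of $x^t,r^t,\lambda_t$ over $t$, and let $a^\circ$ minimize $\Psi_T$. Set
$$e_i=\sum_{z=(u,v)}\bar r_{iz}(u-2u'_{iz}),\qquad x^+=\frac{\bar x-e}{1+\eta},\qquad s^+=-\nabla\bar\lambda-\eta\,x(a^\circ).$$
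The new pair is $(x^+,s^+)$, expressed in the original coordinates.

---

The function $\psi_t$ is known explicitly, so step 1 makes no call to $g$.

### 4.1 Sampling and pruning

The next three procedures act on one block. All blocks run them in parallel, since one subgradient call serves every block.

**Lemma 2 (Test).** *Let $Z\subset[-4,4]^b\times[-2V,2V]$ be compact and convex. After $O(\ell)$ calls, either some point of $Z$ is within $\xi$ of $I_i$ (success), or $Z\cap O_i=\emptyset$ (failure).*

*Proof.* While $Z$ meets $O_i$, let $W$ be the set of points of $O_i$ within $\xi$ of $Z$. Since $O_i$ is the epigraph of a $3P$-Lipschitz function, $W$ contains a ball of radius $\xi/(8P)$. Let $(u,v)$ be the centroid of $W$, and query $u$. If $v\ge g_i(u)$, the test succeeds. Otherwise the new minorant excludes the centroid, and the volume of $W$ shrinks by the factor $1-1/e$, by (F3). This can happen only $O(\ell)$ times. □

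**Lemma 3 (Sampling).** *After $O(\delta^{-(b-2)/2}\ell^4)$ calls, one can compute for every alive candidate $z=(u,v)$ a point $u'=u'_{iz}$ with*

$$\|u-2u'\|\le\delta\|u\|+2\xi,\qquad g_i(u')\le2|v|+2\xi. \tag{4}$$

*Proof.* Consider all triples $(\varrho,w,F)$ in which $\varrho\in[\xi/2,4]$ is a power of two, $w=2^j\xi\in[\xi,2V]$, and $F$ is a facet of $[-\varrho,\varrho]^b$. There are $O(\ell^2)$ triples. For each, define the compact convex sets

$$S=\{u\in F:\operatorname{dist}((u,w),I_i)\le\xi\},\qquad Q=\{u\in F:(u,w)\in O_i\}.$$

Further calls can only enlarge $S$ and shrink $Q$. We arrange that

$$\operatorname{dist}(u,S)\le\delta\varrho\qquad\text{for all }u\in Q. \tag{5}$$

First test $F\times\{w\}$. After a failure, $Q$ is empty. After a success, $S$ is non-empty, and we continue as follows.

In the affine hull of $F$, let $\Sigma$ be the sphere of radius $2\sqrt b\varrho$ around the center of $F$. It has dimension $b-2$. Choose a net on $\Sigma$ with mesh $c\sqrt\delta\varrho$ and $O(\delta^{-(b-2)/2})$ points, where $c>0$ is a small constant. For each net point $y$, bisect on $\rho\in[0,3\sqrt b\varrho]$ by testing $\{u\in F:\|u-y\|\le\rho\}\times\{w\}$. A success gives $\operatorname{dist}(y,S)\le\rho$, and a failure gives $\operatorname{dist}(y,Q)\ge\rho$.

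If $Q$ ends up empty, (5) holds. Otherwise, after $O(\ell)$ tests per net point, the function

$$\phi=\operatorname{dist}(\cdot,S)-\operatorname{dist}(\cdot,Q)$$

is at most $\delta\varrho/2$ on the net. Both sets are at distance at least $\varrho$ from $\Sigma$. Hence, near $\Sigma$, the gradient of $\phi$ has norm at most $2$ and is $O(1/\varrho)$-Lipschitz. At a maximizer of $\phi$ on $\Sigma$, this gradient is normal to $\Sigma$. Comparison with the nearest net point gives

$$\max_\Sigma\phi\le\delta\varrho/2+O(c^2\delta\varrho)\le\delta\varrho .$$

For $u\in Q\setminus S$, follow the ray from the projection of $u$ onto $S$ through $u$, until it meets $\Sigma$ at a point $y$. Then $\operatorname{dist}(y,S)=\|y-u\|+\operatorname{dist}(u,S)$ and $\operatorname{dist}(y,Q)\le\|y-u\|$. So $\operatorname{dist}(u,S)\le\phi(y)$, which proves (5).

Now let $(u,v)$ be alive. If $u=0$, take $u'=0$. Otherwise choose $\varrho\le\|u\|_\infty<2\varrho$ and $|v|\le w\le2|v|+\xi$. Put $\tau=\varrho/\|u\|_\infty\in(\frac12,1]$. The set $O_i$ is a convex epigraph that contains the origin, so $(\tau u,w)\in O_i$. By (5), there is $(u'',w'')\in I_i$ with $\|u''-\tau u\|\le\delta\varrho+\xi$ and $w''\le w+\xi$. Since $g_i$ is convex and $g_i(0)=0$, the point $u'=u''/(2\tau)$ satisfies (4). □

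The next procedure makes the barycenter of a mixture nearly feasible by removing some mass. Up to a negligible term, the removed weight is at most twice the weight of the candidates that die.

**Lemma 4 (Pruning).** *Let $a$ be a probability vector on the alive candidates of block $i$, and let $\beta=(\beta_{iz})_z$. With $O(\ell^2)$ calls one finds $0\le r\le a$ such that $a-r$ is zero or has its barycenter within $\xi$ of $I_i$, and*

$$\langle\beta,r\rangle\le2k+\xi^2\langle\beta,a\rangle. \tag{6}$$

*Here $k$ is the sum of $\beta_{iz}a_z$ over the candidates that die during these calls.*

*Proof.* Put $B=\langle\beta,a\rangle$. For $m<B$, let $Z_m$ be the set of barycenters of $a-r$, where $0\le r\le a$ and $\langle\beta,r\rangle\le m$. It is a linear-fractional image of a polytope, hence compact and convex.

Test $Z_m$ for $m=B/2,B/4,\dots$. Stop at the first failure, or after a success with $m\le\xi^2B$. Take $r$ from the last success, or take $r=a$ if there was none.

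A failure at $m$ implies $k>m$. Indeed, if $k\le m$, the barycenter of the surviving part of $a$ would lie in $Z_m\cap O_i$. Since $\langle\beta,r\rangle\le2m$ in the case of a failure, (6) follows. □

### 4.2 Convergence analysis

**Proposition 1.** *On a normalized problem with size $P$, Algorithm 1 finds a point with gap at most $1/P$. It uses $O(\kappa^{1/2-1/b}\log^5P)$ subgradient calls and $O(\sqrt\kappa\log^4P)$ gradient calls.*

*Proof.* We show that a stage turns a $G$-pair into a $G/2$-pair. Put

$$K=\sum_{t,i}k_i^t,\qquad \bar v=\frac1T\sum_tv(a^t),\qquad \bar x^t=\frac1t\sum_{j\le t}x^j .$$

*Step 1: a lower bound for the master function.* The function $\psi_t$ is $\eta T$-strongly convex, and the smooth term in step 1 of the algorithm has a $\kappa/t$-Lipschitz gradient. The exact minimizer in that step also minimizes $\psi_t$ plus the linearization of the smooth term at this minimizer. The point $x^t$ minimizes $\psi_t$ plus the linearization at $\hat x$. The two points therefore differ by at most $\kappa\xi/(t\eta T)$, and $\|\bar x^t-y^t\|=O^*(\xi)$. Consequently,

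$$tf(\bar x^t)\le t\lambda_t(\bar x^t)+O^*(\xi)\le(t-1)f(\bar x^{t-1})+\lambda_t(x^t)+O^*(\xi). \tag{7}$$

Let $\Phi_t$ be the function minimized by $a^t$. Since $\varphi'(0+)=-\infty$, the mixture $a^t$ is positive on all alive candidates. By first-order optimality, $\Phi_t(a)-\Phi_t(a^t)$ is at least the Bregman distance of the last term of (3). A candidate with $a_{iz}=0$ contributes exactly $\beta_{iz}a^t_{iz}$ to this distance, because $\varphi(0)-\varphi(t)+t\varphi'(t)=t$. Raising the prices can only increase the master function. Hence

$$\min\Psi_t\ge\Phi_t(a^t)+\sum_ik_i^t\ge\min\Psi_{t-1}+\lambda_t(x^t)+v(a^t)+\sum_ik_i^t .$$

Summing over $t$, and using (7) and $\Psi_0\ge0$, we get

$$\tfrac1T\min\Psi_T\ge f(\bar x)+\bar v+\tfrac KT-O^*(\xi). \tag{8}$$

*Step 2: an upper bound.* For $x\in\mathcal S(G)$, round $x_i$ to a nearest grid point $u$, and round $g_i(u)$ upwards. The resulting candidate $z_i$ lies in $\operatorname{epi}g_i$, so it never dies. Let $a[x]$ be the mixture of point masses at the $z_i$.

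We have $\varphi(0)=\nu$ and $\varphi(1)-\varphi(0)=\ell-1$. So block $i$ contributes at most $\ell(\pi_i+\omega(z_i))+O^*(\xi)$ to the last term of (3). The final prices satisfy $\ell\sum_i\pi_i=K/2+O^*(\xi)$. By Lemma 1,

$$\tfrac1T\Psi_T(a[x])\le\bar\lambda(x)+g(x)+20\eta G+\tfrac K{2T}+O^*(\xi). \tag{9}$$

*Step 3: every block loses little mass.* Compare (8) with (9) at $x=x^*$. We have $\bar\lambda\le f$, $\bar v\ge-nV$, and $f\ge f(0)-\frac12\|\nabla f(0)\|^2\ge h^*-3\kappa$. It follows that $K$ is bounded by a fixed power of $P\ell$. Thus all prices stay in $[\xi,1/\xi]$.

Let $\pi_i$ be the price before its update in iteration $t$, and put $q=\min\{1,2k_i^t/\pi_i\}$. Since $\beta_{iz}\ge\pi_i\ge\xi$, inequality (6) gives $\|r_i^t\|_1\le q+O^*(\xi)$. The update multiplies the price by at least $1+q/(4\ell)\ge e^{q/(8\ell)}$. Therefore

$$\sum_t\|r_i^t\|_1\le8\ell\log(\xi^{-2})+O^*(\xi)\le17\ell^2 .$$

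So $m_i:=\|\bar r_i\|_1\le17\ell^2/T\le\eta$ for every $i$.

*Step 4: repairing the average.* Let $\bar a$ be the average of the $a^t$. The vector $(1+\eta)x_i^+$ is a weighted sum of the following points:

- the $u$-component of the barycenter of $\bar a_i-\bar r_i$, with weight $1-m_i$;
- the points $u'_{iz}$, with weights $2\bar r_{iz}$;
- the origin, with weight $\eta-m_i$.

The weights are non-negative and add up to $1+\eta$. By Lemma 4, the barycenter is within $\xi$ of $\operatorname{epi}g_i$. Convexity and (4) give

$$(1+\eta)g(x^+)\le\bar v+5\sum_{i,z}\bar r_{iz}|v|+O^*(\xi).$$

Convexity and smoothness of $f$, together with Lemma 1, give

$$(1+\eta)f(x^+)\le f(\bar x)+\eta f(-e/\eta)\le f(\bar x)+\eta\big(f(0)+3G\big)+\frac\kappa\eta\|e\|^2 .$$

By (4), Step 3 and the Cauchy–Schwarz inequality,

$$\|e\|^2\le\frac{17\ell^2\delta^2}{T}\sum_{i,z}\bar r_{iz}\|u\|^2+O^*(\xi).$$

The choice of $T$ ensures that

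$$\frac{17\kappa\ell^2\delta^2}{\eta T}\|u\|^2+5|v|\le\frac{\omega(u,v)}4 .$$

By (6), $\sum_{i,z}\bar r_{iz}\omega(z)\le2K/T+O^*(\xi)$. Also $f(0)=h(0)\le h^*+G$. Adding the bounds for $f$ and $g$ yields

$$(1+\eta)\big(h(x^+)-h^*\big)\le f(\bar x)+\bar v-h^*+4\eta G+\tfrac K{2T}+O^*(\xi). \tag{10}$$

When we combine (8), (9) and (10), the terms with $K$ cancel. For all $x\in\mathcal S(G)$ we obtain

$$\big[h(x^+)-h^*\big]+\big[f(x)-\bar\lambda(x)\big]+\tfrac1T\big[\Psi_T(a[x])-\min\Psi_T\big]\le h(x)-h^*+25\eta G. \tag{11}$$

Each bracket is non-negative. Taking $x=x^*$ shows that $x^+\in\mathcal S(G/2)$.

*Step 5: the dual estimate.* Put $x^\circ=x(a^\circ)$ and

$$\Gamma_i(a)=v_i(a)-\langle s_i^+,x_i(a)\rangle+\tfrac1T\sum_z\beta_{iz}\varphi(a_{iz}).$$

Up to a constant, $\Psi_T(a)/T$ equals $\frac\eta2\|x(a)-x^\circ\|^2+\sum_i\Gamma_i(a)$. The quadratic term has zero gradient at $a^\circ$, and $\Gamma_i$ depends only on $a_i$. So $a^\circ$ minimizes each $\Gamma_i$. The last term on the left of (11) therefore equals

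$$\frac\eta2\|x(a[x])-x^\circ\|^2+\sum_i\gamma_i(x),\qquad \gamma_i(x):=\Gamma_i(a[x])-\Gamma_i(a^\circ)\ge0 .$$

At $x=x^*$, inequality (11) gives $\|x^\circ\|\le9\sqrt G$. With (F1) applied to $f-\bar\lambda$, it also gives $\|\nabla\bar\lambda+s^*\|^2\le50\eta\kappa G$. Thus

$$\|s^+-s^*\|\le(\tfrac12+9\eta)\sqrt{\kappa G}\le\sqrt{\kappa G/2}.$$

Now let $x\in\mathcal S(G/2)$, and let $z_i,z_i^*$ be the candidates of $a[x],a[x^*]$. With $D_i$ from the proof of Lemma 1,

$$\langle s_i^*-s_i^+,x_i-x_i^*\rangle=\gamma_i(x)-\gamma_i(x^*)-D_i(x)-\tfrac{\ell-1}T\big(\omega(z_i)-\omega(z_i^*)\big)+O^*(\xi).$$

By (11) and Lemma 1, the absolute values sum to at most

$$(\tfrac G2+25\eta G)+25\eta G+\tfrac G2+32\eta G+\eta G\le\tfrac32G .$$

So $(x^+,s^+)$ is a $G/2$-pair.

*Step 6: counting.* A stage makes

$$O\big(\delta^{-(b-2)/2}\ell^4+T\ell^2\big)=O\big(\kappa^{1/2-1/b}\ell^4\big)$$

subgradient calls. The domain of $\psi_t$ lies in $[-4,4]^{bn}$. By (F2), a stage therefore makes

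$$\sum_{t\le T}O\Big(\big(1+\sqrt{\kappa/(t\eta T)}\big)\ell\Big)=O\big((T+\sqrt\kappa)\ell\big)=O(\sqrt\kappa\,\ell^3)$$

gradient calls. There are $O(\log P)$ stages. □

We now remove the normalization and pass to proximal calls.

**Theorem 1.** *Fix $b\ge2$ and consider (1) with the oracles of Definition 1. Let $\mu$, $L$, a point $x^0\in\operatorname{dom}g$, a positive bound $\Delta\ge h(x^0)-h^*$ and $\varepsilon\in(0,\frac12]$ be given. A deterministic algorithm finds $x$ with $h(x)-h^*\le\varepsilon\Delta$ using*

$$O\Big(\kappa^{\frac12-\frac1b}\log^5\frac{n\kappa}\varepsilon\Big)\ \text{proximal calls}\qquad\text{and}\qquad O\Big(\sqrt\kappa\,\log^4\frac{n\kappa}\varepsilon\Big)\ \text{gradient calls}.$$

*Proof.* Rescale the variables and the objective so that $\mu=1$ and $R:=\sqrt{2\Delta}=1/(4\kappa^2)$. Then $\|x^0-x^*\|\le R$. Compute

$$c=\operatorname{prox}_{g/\kappa}\big(x^0-\nabla f(x^0)/\kappa\big),\qquad s=\kappa(x^0-c)-\nabla f(x^0)\in\partial g(c).$$

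The gradient step is nonexpansive and the proximal map is firmly nonexpansive. Hence $\|c-x^*\|\le R$ and $\|s-s^*\|\le\kappa R$. After centering at $(c,s)$, we have $g_i\ge g_i(0)=0$ and $\|\nabla f(0)\|\le2\kappa R=1/(2\kappa)$.

Put $\varepsilon'=\varepsilon\Delta/2$ and $1/\alpha=\kappa+5\kappa^2/\varepsilon'$. Replace each $g_i$ by its Moreau envelope

$$g_i^\alpha(u)=\min_p\ g_i(p)+\frac{\|u-p\|^2}{2\alpha}.$$

One proximal call for $g$ gives one subgradient call for $g^\alpha$. The gradient of $g_i^\alpha$ is $1/\alpha$-Lipschitz and vanishes at $0$. By strong convexity, $f+g^\alpha$ has gap at most $1$ at the origin, and its minimizer has norm at most $1/(2\kappa)$. At this minimizer, $\|\nabla f\|\le1$. So the new problem is normalized, with a size $P\ge1/\varepsilon'$ that is polynomial in $n\kappa/\varepsilon$.

Since $g^\alpha\le g$, Proposition 1 gives a point $y$ with $f(y)+g^\alpha(y)\le h^*+\varepsilon'$. It lies within $\sqrt2$ of the minimizer of $f+g^\alpha$, so $\|\nabla f(y)\|\le3\kappa$. For $x=\operatorname{prox}_{\alpha g}(y)$ we get

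$$h(x)\le f(y)+g^\alpha(y)+3\kappa\|x-y\|-\tfrac12\big(\tfrac1\alpha-\kappa\big)\|x-y\|^2\le h^*+2\varepsilon'. \qquad\square$$

*Remark 1.* Scalar blocks can be grouped in pairs, and a known strong convexity modulus of $g$ can be moved into $f$. So the case $b=2$ covers both imaging models of [18], with arbitrary convex pixelwise terms in place of the explicit ones used there.

For $b=2$, the condition number enters the count for $g$ only through a logarithm. We can therefore allow a non-smooth coupling between the blocks.

**Corollary 1.** *Let $g_1,\dots,g_n:\mathbb R^2\to\mathbb R$ be convex and $1$-Lipschitz, and let $\mathcal A\subset[0,1]^{2n}$ be a known non-empty closed convex set. For $\varepsilon\in(0,\frac12]$, a point of $\mathcal A$ that minimizes $g$ over $\mathcal A$ up to $\varepsilon$ can be found with $O(\log^5(n/\varepsilon))$ subgradient calls.*

*Proof.* Take

$$f(x)=\frac\varepsilon{6n}\|x\|^2+\frac{3n}{4\varepsilon}\operatorname{dist}^2(x,\mathcal A).$$

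Move the origin to a point of $\mathcal A$. The initial gap is polynomial in $n/\varepsilon$, and $\|s^*\|\le\sqrt n$. A rescaling by polynomial factors therefore gives a normalized problem. Proposition 1, with $P$ polynomial in $n/\varepsilon$, yields $x$ with $h(x)\le h^*+\varepsilon/3$.

Since $g$ is $\sqrt n$-Lipschitz, the projection $x'$ of $x$ onto $\mathcal A$ satisfies $g(x')\le h(x)+\varepsilon/3$. Finally, $h^*\le\min_{\mathcal A}g+\varepsilon/3$. □

*Remark 2.* The set $\mathcal A$ may force copies of a variable to agree. So a sum of Lipschitz convex pairwise terms on any known graph can be minimized over a box in polylogarithmically many rounds of edgewise subgradient queries.

### 4.3 A worst-case problem

We now show that the exponent in Theorem 1 cannot be improved. The notation of this subsection is independent of Sections 4.1 and 4.2.

**Theorem 2.** *Fix $b\ge3$. There is $c_b>0$ with the following property. For all integers $N_f\ge0$ and $1\le N\le c_b\kappa^{1/2-1/b}$, there is a distribution of problems (1) with condition number at most $\kappa$ and with $n=O(\kappa^4\log^2(N_f+2))$ blocks. On this distribution, every randomized algorithm with at most $N$ proximal calls and $N_f$ gradient calls returns, with probability at least $9/10$, a point $x$ with*

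$$h(x)-h^*\ge\tfrac12\big(h(0)-h^*\big).$$

*In these problems each $g_i$ is the indicator function of a cone, and $1\le h(0)-h^*=O(\kappa)$.*

Each cone stores a table of signs, and a projection reads only one entry. The gradients of $f$ reveal which entries matter next, but only after the previous entries have been read.

Put $p=b-2$, $m=\lceil(4N)^{1/p}\rceil$ and $\theta=1/(5m)$. The set of *keys* is $\mathcal K=5\theta\{0,\dots,m-1\}^p$, so $|\mathcal K|\ge4N$. Let

$$C_0=\{(u,\rho,\zeta)\in\mathbb R^p\times\mathbb R_+^2:\|u\|^2\le\rho\zeta\}.$$

This cone is generated by $(0,0,1)$ and the vectors $\gamma(y)=(y,1,\|y\|^2)$ with $y\in\mathbb R^p$. For each key $k$, define linear functionals $\alpha_k,w_k$ on $\mathbb R^b$ by

$$\alpha_k(\gamma(y))=2\theta^2-\|y-k\|^2,\qquad w_k(\gamma(y))=\theta(y_1-k_1).$$

For a *table* $\sigma:\mathcal K\to\{\pm1\}$, let

$$C(\sigma)=\{q\in C_0:\alpha_k(q)\le\sigma(k)w_k(q)\text{ for all }k\in\mathcal K\}.$$

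**Lemma 5.** *(a) The point $\gamma(k+\sigma(k)\theta e_1)$ lies in $C(\sigma)$, and at this point $\alpha_k=\sigma(k)w_k=\theta^2$.*

*(b) For each point of $\mathbb R^b$ there is a key $k$, independent of $\sigma$, such that the projection of the point onto $C(\sigma)$ depends on $\sigma$ only through $\sigma(k)$.*

*Proof.* For a sign $\varsigma$, put $\chi_{k,\varsigma}=\alpha_k-\varsigma w_k$. Then

$$\chi_{k,\varsigma}(\gamma(y))=\tfrac94\theta^2-\big\|y-k+\tfrac12\varsigma\theta e_1\big\|^2,\qquad \chi_{k,\varsigma}(0,0,1)=-1 .$$

For different keys, the centers $k-\frac12\varsigma\theta e_1$ are at least $4\theta$ apart. Hence

$$\chi_{k,\varsigma}+\chi_{k',\varsigma'}\le0\quad\text{on }C_0\qquad(k\ne k'). \tag{12}$$

The values in (a) follow by substitution. In particular, $\chi_{k,\sigma(k)}$ vanishes at that point, and (12) gives the other constraints.

For (b), let $q$ be the projection onto $C_0$. By (12), at most one key $k$ has $\max_\varsigma\chi_{k,\varsigma}(q)>0$. If there is none, or if $\chi_{k,\sigma(k)}(q)\le0$, then $q$ is the projection onto $C(\sigma)$. Otherwise, the projection onto $C_0\cap\{\chi_{k,\sigma(k)}\le0\}$ satisfies $\chi_{k,\sigma(k)}=0$. By (12) it lies in $C(\sigma)$, so it is the projection onto $C(\sigma)$. □

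*Proof of Theorem 2.* Let $c\ge1$ be a constant, depending only on $b$, that bounds the norms of all $\alpha_k$, $w_k$ and $\gamma(k\pm\theta e_1)$. Put

$$T=N+2,\qquad H=19c^2T,\qquad R=\frac{4cH\sqrt T}{\theta^2},\qquad \mu=\frac{4H}{R^2},$$

$$J=\big\lceil16c^2R^2\log\big(10T(N_f+2)\big)\big\rceil .$$

*Step 1: the instance.* Index the blocks by $(t,j,l)$ with $1\le t\le T$ and $1\le j,l\le J$, and call $t$ the *level*. Each block receives a uniformly random table $\sigma$, and its term in $g$ is the indicator function of $C(\sigma)$. Each pair $(t,j)$ receives a uniformly random *address* $(l_{tj},k_{tj})\in\{1,\dots,J\}\times\mathcal K$. All these choices are independent.

Let $\sigma_{tj}$ be the entry at $k_{tj}$ in the table of block $(t,j,l_{tj})$. Let $\alpha_{tj}(x)$ and $w_{tj}(x)$ be the functionals $\alpha_{k_{tj}}$ and $w_{k_{tj}}$ applied to that block of $x$. Define

$$A_t=\frac1{\sqrt J}\sum_j\alpha_{tj},\qquad B_t=\frac1{\sqrt J}\sum_j\sigma_{tj}w_{tj}.$$

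These functionals have norm at most $c$ and depend only on level $t$. On $\operatorname{dom}g$ we have $A_t\le B_t$.

Let $\mathcal C$ be the closed convex set of all $x$ with $\|x\|\le R$ that satisfy

$$\frac1{\sqrt J}\sum_j\Big(|w_{tj}(x)|-\frac{A_t(x)}{\sqrt J}\Big)_+\le1\qquad(t\le T), \tag{13}$$

$$2B_t(x)-A_t(x)-A_{t+1}(x)\le6\qquad(t<T). \tag{14}$$

Set

$$f(x)=-A_1(x)+\tfrac12\operatorname{dist}^2(x,\mathcal C)+\tfrac\mu2\|x\|^2 .$$

The condition number is at most

$$1+1/\mu=O(T^2\theta^{-4})=O\big(N^{2b/(b-2)}\big),$$

which is at most $\kappa$ if $c_b$ is small. Since $R^2=O(\kappa^{3/2})$, the number $n=TJ^2$ obeys the stated bound.

*Step 2: the optimal value.* Place the vector $4H\theta^{-2}J^{-1/2}\gamma(k_{tj}+\sigma_{tj}\theta e_1)$ in each addressed block, and zero in all other blocks. By Lemma 5(a), this point lies in $\operatorname{dom}g$ and has $A_t=B_t=4H$ for all $t$. Its norm is at most $R$, and the left sides of (13) and (14) vanish. Hence $h^*\le-2H$. Also $h(0)=0$ and $h^*\ge-c^2/(2\mu)$.

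*Step 3: a good point must reach the last level.* Let $x\in\operatorname{dom}g$, let $\hat x$ be its projection onto $\mathcal C$, and let $d_t$ be the level-$t$ part of $d=x-\hat x$. From $A_t(x)\le B_t(x)$ and (14),

$$A_{t+1}(\hat x)\ge A_t(\hat x)-6-4c\|d_t\| .$$

If $A_T(\hat x)\le1$, this gives $A_1(x)\le6T+5c\sqrt T\|d\|$. Therefore

$$h(x)\ge-6T-\tfrac{25}2c^2T\ge-H\ge\tfrac12h^* ,$$

which is the inequality of the theorem. For $x\notin\operatorname{dom}g$, that inequality is trivial. It remains to show that the output satisfies $A_T(\hat x)\le1$ with probability at least $9/10$.

*Step 4: a simulated run.* Fix the random seed of the algorithm. Let $\mathcal C_t\supset\mathcal C$ be defined by the ball, by (13) for levels up to $t$, and by (14) for levels below $t$. *Phase $t$* is the part of the run in which exactly $t-1$ proximal calls have been made, so $t\le N+1<T$.

In the simulated run, gradient calls in phase $t$ are answered with $\mathcal C_t$ in place of $\mathcal C$. We treat the output as one more gradient call. An answer is correct whenever the projection $\hat x$ of the query onto $\mathcal C_t$ lies in $\mathcal C$.

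By Lemma 5(b), a proximal call reads one entry of each table. Let $\mathcal F_t$ consist of

- the addresses of levels up to $t$;
- the tables of levels below $t$;
- the entries read by the first $t-1$ proximal calls.

This information determines the simulated run up to and including the argument of the $t$-th proximal call. Given $\mathcal F_t$, the remaining addresses and entries are independent and uniform.

Let $U_t$ be the set of those $j$ for which $\sigma_{tj}$ was read by the first $t-1$ proximal calls. Clearly $U_1=\emptyset$. For $t\ge2$, the positions read by these calls are determined by $\mathcal F_{t-1}$, and there are at most $N\le|\mathcal K|/4$ of them in each table. Given $\mathcal F_{t-1}$, the events $j\in U_t$ are thus independent, with probabilities at most $1/4$. By (F4), $|U_t|\le J/2$ except with probability $e^{-J/8}$.

*Step 5: the simulated answers are correct.* Consider a query in phase $t$, and condition on $\mathcal F_t$. Its projection $\hat x$ onto $\mathcal C_t$ is then fixed, and $\|\hat x\|\le R$. All functionals below are evaluated at $\hat x$.

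For $s>t$, put $Y_s=J^{-1/2}\sum_j\|\hat x_{s,j,l_{sj}}\|$. By the Cauchy–Schwarz inequality, its mean is at most $R/\sqrt J\le1/(4c)$. Its summands are independent, and the squares of their ranges add up to at most $R^2/J$. By (F4), each of the inequalities

$$Y_s\le\frac1{2c}\quad(s>t),\qquad\qquad \frac1{\sqrt J}\sum_{j\notin U_t}\sigma_{tj}w_{tj}\le1 \tag{15}$$

fails with probability at most $\exp(-J/(8c^2R^2))$.

Suppose that (15) holds and $|U_t|\le J/2$. For $s>t$ we have $|A_s|,|B_s|\le\frac12$, and the left side of (13) at level $s$ is at most $cY_s+|A_s|\le1$. So all constraints of the levels above $t$ hold.

It remains to check (14) at level $t$. Constraint (13) at level $t$ is part of $\mathcal C_t$, and it implies

$$A_t\ge-1,\qquad \frac1{\sqrt J}\sum_{j\in U_t}|w_{tj}|\le1+\frac{|U_t|}JA_t .$$

Together with (15), this gives

$$2B_t-A_t-A_{t+1}\le4-\Big(1-\frac{2|U_t|}J\Big)A_t+\frac12\le6 .$$

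Hence $\hat x\in\mathcal C$, and $A_T(\hat x)\le\frac12$.

Over all queries and phases, the total failure probability is at most

$$(N_f+2)\,T\exp\big(-J/(8c^2R^2)\big)\le\tfrac1{10}.$$

Outside this event, the real run coincides with the simulated one, and Step 3 applies to its output. □

*Remark 3.* On these instances, Theorem 1 with $\Delta=O(\kappa)$ and $\varepsilon=1/(4\Delta)$ reduces the gap by a factor of at least four. When $N_f$ is polynomial in $\kappa$, so is $n$. The two theorems then match up to a factor $O(\log^5\kappa)$.

## 5 Conclusions

For strongly convex composite problems whose non-smooth term splits into blocks of fixed size $b\ge2$, the two oracles have different complexities. Up to logarithmic factors, one needs $\sqrt\kappa$ gradients and $\kappa^{1/2-1/b}$ proximal calls with block values, and one deterministic algorithm attains both counts. The polynomial dependence of the second count on $\kappa$ begins at three variables per block.

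Three questions remain open. The lower bound uses that $f$ is given by an oracle, and we do not know the exponent for $b\ge3$ when $f$ is known completely. The upper bound uses the values of the individual $g_i$, which may be avoidable. Finally, a practical method would have to replace the grid of candidates by a compact model of each block.
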